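# A cumulative secant stepsize for a stochastic momentum method that is optimal without strong convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Several adaptive stochastic methods evaluate each sample at two consecutive iterates and choose the step size from the difference of the two gradients. We show that these two gradients suffice for a statistically optimal method on smooth convex losses. The method has one loop and needs no problem constant and no horizon.

For every value of its single parameter, the gradient at the last iterate is at most an absolute constant times $\sigma/\sqrt k$, plus a term of order $1/k$. Here $\sigma^2$ is the gradient variance at a solution. Whenever the set of solutions is bounded, this gradient equals minus the average of the sampled gradients at a solution, up to a smaller remainder. Polyak–Ruppert efficiency thus extends to problems whose Hessian is singular or does not exist. We prove lower bounds that match the rate, the cost of not knowing the constants, and the leading constant on each such problem.

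## 1 Introduction

Most machine learning models are trained by stochastic gradient methods with momentum, and their success depends on the step size. One would like a rule that finds the step size from the observed gradients and loses nothing against the best possible use of the data. In this study we construct such a rule for smooth convex losses.

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f_\xi(x)]. \tag{1}$$

The samples $\xi^1,\xi^2,\dots$ are independent copies of $\xi\sim P$, and $\mathbb E_{k-1}$ is the expectation given $\xi^1,\dots,\xi^{k-1}$. We fix a solution $x^*$ and an initial point $x^0$, and write

$$f^*=f(x^*),\qquad D=\|x^0-x^*\|,\qquad \Gamma=\mathbb E\big[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^T\big],\qquad \sigma^2=\operatorname{tr}\Gamma .$$

The smoothness constant is $L$. For a random vector $X$ we put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes absolute constants, and $\Rightarrow$ denotes convergence in distribution.

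Our starting point is the method of Chung, Chung and Hoai [9],

$$v^{k+1}=\gamma v^k+\nabla f_{\xi^k}(x^k),\qquad x^{k+1}=x^k-\lambda_kv^{k+1}.$$

Its step size $\lambda_k$ is chosen by a test on the secant difference $\nabla f_{\xi^k}(x^k)-\nabla f_{\xi^k}(x^{k-1})$. The stochastic bounds in [9] contain a term that does not vanish, and this cannot be avoided. For $f_\xi(x)=\frac12(x-\xi)^2$ with $\xi\sim\mathcal N(0,1)$, the step sizes are deterministic and bounded below. The conditional variance of $x^{k+1}$ is $\lambda_k^2$, so the iterates do not converge.

We keep the same two gradients and combine them into the weighted secant vector

$$y^k=k\nabla f_{\xi^k}(x^k)-(k-1)\nabla f_{\xi^k}(x^{k-1}).$$

This vector drives both the momentum and the step size. The method has one parameter $\theta>0$, and the following hold for every value of it.

1. **Rate** (Theorem 4.2). For all $k$,
$$\|\nabla f(x^k)\|_{L^2}\le C\Big(\frac{\sigma}{\sqrt k}+\frac{\theta L^2+D^2/\theta}{k}\Big).$$
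2. **Exact first-order behaviour** (Theorem 4.3, the main result). If the set of solutions is bounded, then
$$\mathbb E\Big\|\nabla f(x^k)+\frac1k\sum_{j=1}^k\nabla f_{\xi^j}(x^*)\Big\|=O(k^{-11/20}).$$
In particular $\sqrt k\,\nabla f(x^k)\Rightarrow\mathcal N(0,\Gamma)$. No strong convexity, growth exponent or second derivative is assumed.
3. **Optimality** (Theorems 5.1 and 5.2). Without knowledge of the constants, $\theta L^2+D^2/\theta$ cannot be replaced by its minimum $2LD$, which gives the minimax rate. On each problem with smooth convex losses and a bounded set of solutions, the method attains the local asymptotic minimax constant for the gradient norm.

Section 2 reviews earlier work and Section 3 presents the step size. Section 4 gives the method and its analysis, Section 5 the lower bounds, and Section 6 three examples.

## 2 Related work

Malitsky and Mishchenko [19] proposed secant step sizes for stochastic gradient descent, and the studies [2, 9] developed them further. The strongly convex stochastic guarantees in [9, 19] require a parameter of order $\mu/L$, where $\mu$ is the strong convexity constant. The studies [16, 24] give accelerated parameter-free bounds on function values, using adaptive batches and grid search respectively. The study [7] shows that unknown constants have a price in stochastic convex optimization. Our Theorem 5.1 uses the same device of rare samples.

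For the gradient norm on convex problems, recursive regularization [1, 8, 14] reaches $\sigma/\sqrt k$ up to logarithmic factors. It runs in stages, uses the problem constants and assumes a uniform variance bound, although it needs only one evaluation per sample. The study [6] combines Halpern's iteration [15] with variance reduction and obtains the rate $k^{-1/3}$. Bach [3] obtains $k^{-1/2}$ for averaged stochastic gradient descent under generalized self-concordance.

The classical efficiency theorem [21] and its local minimax counterpart [13] require a nondegenerate second-order expansion at the solution. The closest work to ours is ROOT-SGD [18], which attains the leading constant for the gradient norm on strongly convex problems with known constants. It can be applied to convex problems after a regularization tuned to $D$ and the target accuracy, at the cost of a logarithm in the $LD$ term. The study [25] treats degenerate minima and attains their local complexity in dimension one, up to logarithms. To our knowledge, no online gradient method was known to attain the exact local constant on all smooth convex problems with a bounded set of solutions.

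Several ingredients are borrowed. The momentum recursion is that of STORM [10] and ROOT-SGD [18]. The studies [11, 23] combine it with averaged iterates, and [23] uses the vectors $y^k$ explicitly. Those methods pass the partial sums of $y^k$ to an online learner and bound function values, whereas we pass $y^k$ itself. Identity (5) below is a form of the potential argument for Halpern's iteration [12]. The step size is of AdaGrad type, analysed by self-bounding as in [17], and Lemma 3.1 is a pathwise martingale inequality in the spirit of [4].

## 3 Step Size

The step size is defined for an arbitrary sequence of vectors $y^1,y^2,\dots$.

> **Algorithm 1** Cumulative secant step size
>
> **Initialization.** Select $\theta>0$ and $x^0\in\mathbb R^d$. Put $s^0=0$, $V_0=N_0=0$, $z^1=x^0$.
>
> **for** $k=1,2,\dots$ **do**
>
> $\quad s^k=s^{k-1}+y^k,\qquad V_k=V_{k-1}+\|y^k\|^2,\qquad N_k=\|s^k\|^2+V_k$
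>
> $\quad \lambda_k=\sqrt\theta\,N_k^{-1/4}$
>
> $\quad z^{k+1}=x^0-\lambda_ks^k$
>
> **end for**

When $N_k=0$ we read $N_k^{-1/4}$ as $0$. Note that $\|z^{k+1}-x^0\|\le\sqrt\theta N_k^{1/4}$.

**Lemma 3.1.** *For every sequence $\{y^k\}$ and every $k\ge1$,*

$$\langle y^k,z^k-x^0\rangle\le\sqrt\theta\Big[5\big(V_k^{3/4}-V_{k-1}^{3/4}\big)-\tfrac23\big(N_k^{3/4}-N_{k-1}^{3/4}\big)\Big].$$

*Proof.* Write $y=y^k$, $s=s^{k-1}$ and $N=N_{k-1}$. We may assume $y\ne0$. We have $N_k-N=2\langle s,y\rangle+2\|y\|^2$, and we must bound

$$E=\tfrac23\big(N_k^{3/4}-N^{3/4}\big)-N^{-1/4}\langle s,y\rangle .$$

There are two cases.

- If $\|y\|^2\le N$, concavity gives $N_k^{3/4}-N^{3/4}\le\frac34N^{-1/4}(N_k-N)$. Hence $E\le N^{-1/4}\|y\|^2$. In this case $V_k\le2N$.
- If $\|y\|^2>N$, then $N_k\le N+4\|y\|^2$ and $N^{-1/4}|\langle s,y\rangle|\le\|y\|^{3/2}$. Subadditivity of $t\mapsto t^{3/4}$ gives $E\le(\frac23\,4^{3/4}+1)\|y\|^{3/2}\le3\|y\|^{3/2}$. In this case $V_k\le2\|y\|^2$.

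In both cases $E\le3\cdot2^{1/4}\|y\|^2V_k^{-1/4}$. By concavity, $\|y\|^2V_k^{-1/4}\le\frac43(V_k^{3/4}-V_{k-1}^{3/4})$. Finally $4\cdot2^{1/4}<5$. □

**Lemma 3.2.** *For sequences $\{a_i\}$ and $\{b_i\}$ in a real inner product space and $0\le j\le k$,*

$$\sum_{i=j+1}^k\big\langle ia_i-(i-1)a_{i-1},\,ib_i-(i-1)b_{i-1}\big\rangle
=k\langle a_k,b_k\rangle-j\langle a_j,b_j\rangle+\sum_{i=j+1}^ki(i-1)\langle a_i-a_{i-1},b_i-b_{i-1}\rangle .$$

*Proof.* By expansion, the $i$-th term on the left equals

$$i\langle a_i,b_i\rangle-(i-1)\langle a_{i-1},b_{i-1}\rangle+i(i-1)\langle a_i-a_{i-1},b_i-b_{i-1}\rangle .$$

Sum over $i$. □

## 4 Stochastic Momentum Method

We now apply Algorithm 1 to the weighted secant vectors. Each iteration uses one sample, two gradients and $O(d)$ further work.

> **Algorithm 2** Stochastic momentum with the cumulative secant step size
>
> **Initialization.** Select $\theta>0$ and $x^0\in\mathbb R^d$. Put $x^1=x^0$, $v^0=0$, $V_0=0$.
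>
> **for** $k=1,2,\dots$ **do**
>
> $\quad y^k=k\nabla f_{\xi^k}(x^k)-(k-1)\nabla f_{\xi^k}(x^{k-1})$
>
> $\quad v^k=(1-\frac1k)v^{k-1}+\frac1ky^k,\qquad V_k=V_{k-1}+\|y^k\|^2$
>
> $\quad\lambda_k=\sqrt\theta\,\big(k^2\|v^k\|^2+V_k\big)^{-1/4}$
>
> $\quad x^{k+1}=\frac k{k+1}\big(x^k-\lambda_kv^k\big)+\frac1{k+1}x^0$
>
> **end for**

In the notation of Algorithm 1,

$$s^k=kv^k,\qquad z^k=kx^k-(k-1)x^{k-1},\qquad x^k=\frac1k\sum_{j=1}^kz^j. \tag{2}$$

Both $x^k$ and $z^k$ are determined by $\xi^1,\dots,\xi^{k-1}$.

### 4.1 Assumptions

**Assumption 4.1.** *The function $f$ is differentiable and has a minimizer $x^*$. Moreover $\mathbb E[\nabla f_\xi(x)]=\nabla f(x)$ for all $x$, and $\sigma<\infty$.*

**Assumption 4.2.** *There is $L>0$ such that for all $x,x'\in\mathbb R^d$,*

$$\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle. \tag{3}$$

Inequality (3) holds when each $f_\xi$ is convex with an $L$-Lipschitz gradient [20, Theorem 2.1.5]. It implies that $f$ is convex and that the left side of (3) is at most $L^2\|x-x'\|^2$. The variance need not be bounded uniformly in $x$.

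By induction, $x^k$, $y^k$ and $z^k$ are square integrable, and $N_k$ is integrable. The same holds if $\lambda_k$ is replaced by a constant. This justifies the expectations below.

The next assumption is used only where it is named.

**Assumption 4.3.** *The set of minimizers of $f$ is bounded.*

Under Assumption 4.3, choose $\rho$ so that the open ball of radius $\rho$ around $x^*$ contains all minimizers. Put $a=\min_{\|x-x^*\|=\rho}(f(x)-f^*)/\rho>0$. Convexity gives

$$\langle\nabla f(x),x-x^*\rangle\ge a\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\ge\rho. \tag{4}$$

### 4.2 Proof of Convergence

We write

$$G^k=\nabla f(x^k),\qquad g^k=\nabla f_{\xi^k}(x^*),\qquad u^k=x^k-x^*,$$

$$\bar y^k=\mathbb E_{k-1}y^k=kG^k-(k-1)G^{k-1},\qquad m^k=y^k-\bar y^k,\qquad M^k=\sum_{j=1}^km^j .$$

The vectors $\bar y^j$ telescope, so $s^k=kG^k+M^k$.

Let $\delta_i=\langle G^i-G^{i-1},x^i-x^{i-1}\rangle\ge0$. By (2) and Lemma 3.2, for every $w\in\mathbb R^d$,

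$$\sum_{i=j+1}^k\langle\bar y^i,z^i-w\rangle=k\langle G^k,x^k-w\rangle-j\langle G^j,x^j-w\rangle+\sum_{i=j+1}^ki(i-1)\delta_i. \tag{5}$$

In particular,

$$R_k:=\sum_{i=1}^k\langle\bar y^i,z^i-x^*\rangle=k\langle G^k,u^k\rangle+\sum_{i=1}^ki(i-1)\delta_i\ge0. \tag{6}$$

The next lemma is the key step. After summation, $y^i$ obeys the inequality (3) that a stochastic gradient at $z^i$ would obey, although no gradient is evaluated there.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, with the step size of Algorithm 2 or with a constant one,*

$$\sum_{i=1}^k\mathbb E_{i-1}\|y^i-g^i\|^2\le LR_k .$$

*Consequently*

$$\mathbb EV_k\le2k\sigma^2+2L\,\mathbb ER_k,\qquad \mathbb E\Big\|M^k-\sum_{i=1}^kg^i\Big\|^2\le L\,\mathbb ER_k. \tag{7}$$

*Proof.* Fix a realization of the iterates. Regard $\phi_i(\xi)=\nabla f_\xi(x^i)-\nabla f_\xi(x^*)$ as an element of the Hilbert space $L^2(P;\mathbb R^d)$, whose norm we denote by $|\cdot|$. Since $\xi^i$ is independent of the past,

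$$\mathbb E_{i-1}\|y^i-g^i\|^2=|i\phi_i-(i-1)\phi_{i-1}|^2 .$$

Apply Lemma 3.2 in this space with $a_i=b_i=\phi_i$, and then use (3):

$$\sum_{i=1}^k|i\phi_i-(i-1)\phi_{i-1}|^2=k|\phi_k|^2+\sum_{i=1}^ki(i-1)|\phi_i-\phi_{i-1}|^2\le LR_k .$$

The first bound in (7) follows from $\|y^i\|^2\le2\|g^i\|^2+2\|y^i-g^i\|^2$. For the second, note that $\mathbb E_{i-1}g^i=0$. Thus $m^i-g^i$ is $y^i-g^i$ minus its conditional mean, and these martingale differences are orthogonal. □

We first treat the case in which $L$ is known.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, Algorithm 2 with $\lambda_k$ replaced by $1/(2L)$ satisfies*

$$\|\nabla f(x^k)\|_{L^2}\le\frac{4\sigma}{\sqrt k}+\frac{6LD}k\qquad\forall k\ge1.$$

*Proof.* With $\lambda=1/(2L)$ we have $z^{i+1}=z^i-\lambda y^i$. Therefore

$$\mathbb E\|z^{k+1}-x^*\|^2=D^2-2\lambda\,\mathbb ER_k+\lambda^2\,\mathbb EV_k .$$

By (7),

$$\mathbb E\|z^{k+1}-x^*\|^2+\frac{\mathbb ER_k}{2L}\le D^2+\frac{k\sigma^2}{2L^2}.$$

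Since $s^k=2L(x^0-z^{k+1})$, we get $\|s^k\|_{L^2}\le4LD+\sqrt{2k}\,\sigma$. The second bound in (7) gives $\|M^k\|_{L^2}\le\sqrt2LD+2\sqrt k\,\sigma$. Now use $kG^k=s^k-M^k$. □

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, let $W=\theta L^2+D^2/\theta$ and $B_k=k\sigma^2+W^2$. For every $\theta>0$ and $k\ge1$, Algorithm 2 satisfies*

$$\mathbb E\Big[\max_{1\le j\le k}j^2\|\nabla f(x^j)\|^2\Big]\le CB_k .$$

*Moreover*

$$\mathbb E\Big[\max_{j\le k}N_j\Big]\le CB_k,\qquad\mathbb ER_k\le C\sqrt\theta\,B_k^{3/4}. \tag{8}$$

*Proof.* The process $Y_k=\sum_{i\le k}\langle m^i,z^i-x^*\rangle$ is a martingale, and

$$\sum_{i=1}^k\langle y^i,z^i-x^0\rangle=R_k+Y_k+\langle s^k,x^*-x^0\rangle .$$

Summing Lemma 3.1 therefore gives

$$R_k+\tfrac23\sqrt\theta N_k^{3/4}\le5\sqrt\theta V_k^{3/4}+DN_k^{1/2}-Y_k .$$

For $t\ge0$ we have $Dt^2-\frac13\sqrt\theta t^3\le\frac43D^3/\theta\le\frac43\sqrt\theta W^{3/2}$. Taking $t=N_k^{1/4}$, we obtain

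$$R_k+\tfrac13\sqrt\theta N_k^{3/4}\le\sqrt\theta\big(5V_k^{3/4}+\tfrac43W^{3/2}\big)-Y_k. \tag{9}$$

Take expectations in (9), apply Jensen's inequality and substitute in (7). As $L\sqrt\theta\le W^{1/2}$,

$$\mathbb EV_k\le2k\sigma^2+10W^{1/2}(\mathbb EV_k)^{3/4}+\tfrac83W^2 .$$

Young's inequality gives $\mathbb EV_k\le CB_k$. The bound on $\mathbb ER_k$ now follows from (9).

Put $N^*=\max_{j\le k}N_j$. Use (9) at each $j\le k$, drop $R_j\ge0$, and raise to the power $4/3$:

$$\mathbb EN^*\le CB_k+C\theta^{-2/3}\,\mathbb E\max_{j\le k}|Y_j|^{4/3}.$$

The Burkholder–Davis–Gundy inequality [5] states that

$$\mathbb E\max_{j\le k}|Y_j|^{4/3}\le C\,\mathbb E\Big(\sum_{j\le k}(Y_j-Y_{j-1})^2\Big)^{2/3}.$$

For $j\le k$ we have $\|z^j-x^*\|\le2\sqrt\theta(N^*+W^2)^{1/4}$. Also $\mathbb E\sum_{j\le k}\|m^j\|^2\le\mathbb EV_k$. Hölder's inequality yields

$$\mathbb EN^*\le CB_k+C(\mathbb EN^*+W^2)^{1/3}B_k^{2/3}.$$

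Since $\mathbb EN^*$ is finite, Young's inequality gives $\mathbb EN^*\le CB_k$.

Finally $j^2\|G^j\|^2\le2N_j+2\|M^j\|^2$, and Doob's inequality gives $\mathbb E\max_{j\le k}\|M^j\|^2\le4\,\mathbb EV_k$. □

The choice of $\theta$ affects only the term of order $1/k$. If $f$ happens to be $\mu$-strongly convex, the same algorithm gives

$$\mathbb E[f(x^k)]-f^*\le C\Big(\frac{\sigma^2}{\mu k}+\frac{W^2}{\mu k^2}\Big)$$

without knowing $\mu$. The proofs of Theorems 4.1 and 4.2 use no function values. They therefore apply to any stochastic operator that satisfies (3) and has finite variance at a zero of its mean.

### 4.3 Limit Distribution

**Theorem 4.3.** *Under Assumptions 4.1–4.3, Algorithm 2 satisfies*

$$\mathbb E\Big\|\nabla f(x^k)+\frac1k\sum_{j=1}^k\nabla f_{\xi^j}(x^*)\Big\|\le Kk^{-11/20}\qquad\forall k\ge1,$$

*where $K$ depends only on $L,D,\sigma,\theta$ and the numbers $\rho,a$ in (4). In particular,*

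$$\mathbb E\|\nabla f(x^k)\|\le\frac\sigma{\sqrt k}+Kk^{-11/20}\qquad\text{and}\qquad\sqrt k\,\nabla f(x^k)\Rightarrow\mathcal N(0,\Gamma).$$

*Proof.* The constants in $O(\cdot)$ depend only on the six quantities listed. By Theorem 4.2 and its proof,

$$\mathbb EN_k=O(k),\quad\mathbb E\|M^k\|^2=O(k),\quad\mathbb E\|G^k\|^2=O(1/k),\quad\mathbb ER_k=O(k^{3/4}). \tag{10}$$

We start from the identity

$$kG^k+\sum_{j=1}^kg^j=s^k-\Big(M^k-\sum_{j=1}^kg^j\Big).$$

By (7) and (10), the bracket has $L^2$ norm $O(k^{3/8})$. It remains to prove $\mathbb E\|s^k\|=O(k^{9/20})$.

Put $X_k=N_k^{3/4}-V_k^{3/4}$. Concavity and the inequality $V_k^{3/4}\ge V_kN_k^{-1/4}$ give

$$\tfrac34\|s^k\|^2N_k^{-1/4}\le X_k\le\|s^k\|^2N_k^{-1/4}. \tag{11}$$

We show that $X_j$ is small on average over $j$, and then that it cannot grow quickly.

*Step 1: the iterates are bounded in $L^2$.* By (2), (10) and $\|z^{j+1}-x^0\|^4\le\theta^2N_j$, we have $\mathbb E\|u^k\|^4=O(k)$. By (4) and (10),

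$$\mathbb P(\|u^k\|\ge\rho)\le\mathbb P(\|G^k\|\ge a)=O(1/k).$$

The Cauchy–Schwarz inequality gives $\mathbb E\|u^k\|^2\le\rho^2+O(1)$. A second application shows that each of

$$\mathbb E[f(x^k)-f^*]\le\mathbb E\langle G^k,u^k\rangle,\qquad\mathbb E\langle G^k,x^k-x^0\rangle,\qquad p_k:=\frac1k\,\mathbb E\langle M^k,u^k\rangle \tag{12}$$

is $O(k^{-1/2})$ in absolute value.

*Step 2: a bound on average.* By (2),

$$\lambda_js^j=x^0-z^{j+1}=x^0-x^j-(j+1)(u^{j+1}-u^j).$$

Take the inner product with $s^j=jG^j+M^j$ and divide by $j(j+1)$:

$$\frac{\lambda_j\|s^j\|^2}{j(j+1)}=\frac{\langle s^j,x^0-x^j\rangle}{j(j+1)}-\langle G^j,u^{j+1}-u^j\rangle-\frac1j\langle M^j,u^{j+1}-u^j\rangle. \tag{13}$$

We sum the expectation of (13) over $n\le j\le k$, where $n=\lceil k/2\rceil$, and treat the three terms separately.

- The first term has expectation $O(j^{-3/2})$ by (10) and Step 1. Its sum is $O(k^{-1/2})$.
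- By convexity, the second term is at most $f(x^j)-f(x^{j+1})+\delta_{j+1}$. By (6) and (12), its expected sum is at most
$$\mathbb E[f(x^n)-f^*]+\mathbb ER_{k+1}/n^2=O(k^{-1/2}).$$
- The vector $u^{j+1}$ is determined by the first $j$ samples, so $\mathbb E\langle M^j,u^{j+1}\rangle=\mathbb E\langle M^{j+1},u^{j+1}\rangle=(j+1)p_{j+1}$. The third term therefore has expectation $p_j-p_{j+1}-p_{j+1}/j$. By (12), its sum is $O(k^{-1/2})$.

Since $\lambda_j\|s^j\|^2\ge\sqrt\theta X_j$ by (11), we obtain

$$\sum_{j=n}^k\mathbb EX_j=O(k^{3/2}). \tag{14}$$

*Step 3: the last iterate.* Let $h=\lceil k^{6/7}/2\rceil$. The $h$ integers in $(k-h,k]$ are all at least $n$. By (14), one of them, say $j$, satisfies

$$\mathbb EX_j=O(k^{3/2}/h)=O(k^{9/14}).$$

This index is deterministic. By (5) with $w=x^0$ and by (12),

$$\mathbb E\sum_{i=j+1}^k\langle y^i,z^i-x^0\rangle\ge k\,\mathbb E\langle G^k,x^k-x^0\rangle-j\,\mathbb E\langle G^j,x^j-x^0\rangle\ge-O(\sqrt k).$$

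Summing Lemma 3.1 over $j<i\le k$ thus gives

$$\mathbb EX_k\le\mathbb EX_j+\tfrac{13}2\,\mathbb E\big[V_k^{3/4}-V_j^{3/4}\big]+O(\sqrt k).$$

By Lemma 4.1, $\mathbb E[V_k-V_j]\le2h\sigma^2+2L\,\mathbb ER_k=O(k^{6/7})$. Subadditivity and Jensen's inequality give $\mathbb E[V_k^{3/4}-V_j^{3/4}]=O(k^{9/14})$. Hence $\mathbb EX_k=O(k^{9/14})$.

Finally, by (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\|s^k\|\le\big(\tfrac43\mathbb EX_k\big)^{1/2}\big(\mathbb EN_k^{1/4}\big)^{1/2}=O\big(k^{9/28+1/8}\big)=O(k^{25/56}),$$

and $25/56<9/20$. The last two claims follow because the $g^j$ are independent and identically distributed with mean $0$ and covariance $\Gamma$. □

**Corollary 4.1.** *Under Assumptions 4.1 and 4.2, suppose that $x^*$ is the only minimizer and that*

$$\nabla f(x^*+u)=\Psi(u)+o(\|u\|^q)\qquad\text{as }u\to0,$$

*where $\Psi$ is a homeomorphism of $\mathbb R^d$ that is positively homogeneous of degree $q\ge1$. Then*

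$$k^{1/(2q)}(x^k-x^*)\Rightarrow\Psi^{-1}(Z),\qquad Z\sim\mathcal N(0,\Gamma).$$

*Proof.* Here (4) holds for every $\rho>0$ with some $a>0$, so $u^k\to0$ in probability. We have $\|\Psi(u)\|\ge c\|u\|^q$ for some $c>0$. Therefore $\sqrt k\|u^k\|^q$ is bounded in probability, and $\Psi(k^{1/(2q)}u^k)-\sqrt kG^k\to0$ in probability. Apply Theorem 4.3 and the continuity of $\Psi^{-1}$. □

If $\Psi$ is an invertible matrix $H$, the last iterate has the Polyak–Ruppert covariance $H^{-1}\Gamma H^{-1}$. The algorithm is the same for every $q$ and $\Psi$.

## 5 Lower Bounds

An *estimator* $\hat x_k$ is any measurable, possibly randomized, function of $f_{\xi^1},\dots,f_{\xi^k}$. It sees these functions completely. The bounds below thus cover accelerated methods and empirical risk minimization.

### 5.1 Worst Case

Let $\mathcal P(L,D,\sigma)$ be the class of problems on $\mathbb R$ with convex $L$-smooth losses and a minimizer $x^*$ such that $|x^*|\le D$ and $\mathbb Ef_\xi'(x^*)^2\le\sigma^2$. We take $x^0=0$.

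**Theorem 5.1.**

*(a) Every estimator satisfies*

$$\sup_{\mathcal P(L,D,\sigma)}\mathbb E|f'(\hat x_k)|\ge\frac14\max\Big\{\frac{LD}k,\ \min\Big\{\frac\sigma{\sqrt k},LD\Big\}\Big\}.$$

*(b) Let $A>0$, and let $\psi\ge0$ be continuous on $[0,\infty)^2$. Suppose that one sequence of estimators satisfies*

$$\sup_{\mathcal P(L,D,\sigma)}\mathbb E|f'(\hat x_k)|\le\frac{A\sigma}{\sqrt k}+\frac{\psi(L,D)}k$$

*for all $k\ge1$, $L>0$ and $D,\sigma\ge0$. Then for all $L,D>0$,*

$$\psi(L,0)+6A\,\psi(0,D)\ge LD/11 .$$

*In particular, $\psi$ cannot be a multiple of $LD$. If $\psi=\alpha L^2+\beta D^2$, then $\alpha\beta\ge1/(3000A)$.*

*Proof.* Put $p=1/(2k)$, so that $(1-p)^k\ge\frac12$.

(a) Consider two problems in which the loss is $\frac L2(x\mp D)^2$ with probability $p$ and zero otherwise. Both have no noise at the solution. With probability at least $\frac12$ all sampled losses are zero. Since $|f_+'(x)|+|f_-'(x)|\ge2pLD$ for every $x$, one of the two risks is at least $LD/(4k)$.

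Next take $f_\xi(x)=\frac L2x^2-\xi x$, with $\xi\sim\mathcal N(\pm t,\sigma^2)$ and $t=\min\{LD,\sigma/(2\sqrt k)\}$. By Pinsker's inequality, the two sample laws are at total variation distance at most $\frac12$. Since $|f_+'(x)|+|f_-'(x)|\ge2t$, one of the risks is at least $t/2$.

(b) Fix $L,D>0$ and $b>\psi(0,D)$, and put $\epsilon=4b/k$. Define a convex function $\varphi$ by

$$\varphi'(x)=\max\{-\epsilon,\ 2\epsilon(x-D)/D\}.$$

It is $(2\epsilon/D)$-smooth and has minimizer $D$. Take $k$ so large that $2\epsilon/D\le L$ and $\psi(2\epsilon/D,D)\le b$. When every loss equals $\varphi$, the hypothesis gives $\mathbb E|\varphi'(\hat x_k)|\le\epsilon/4$. Hence $\hat x_k>D/2$ with probability at least $\frac34$.

Now let the loss be $\varphi$ with probability $1-p$, and $\frac L2x^2+\frac{1-p}p\epsilon x$ otherwise. This problem has minimizer $0$, with variance $(1-p)\epsilon^2/p\le2k\epsilon^2$ there. Also $f'(x)\ge pLx$ for $x\ge0$. With probability at least $\frac12$ the estimator sees only $\varphi$. Therefore

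$$\frac38\cdot\frac{LD}{4k}\le\mathbb E|f'(\hat x_k)|\le\frac{4\sqrt2Ab+\psi(L,0)}k .$$

Let $b\downarrow\psi(0,D)$ to get the stated inequality. The bound on $\alpha\beta$ follows by optimizing over $L/D$. □

The cap $LD$ in (a) is attained by returning $x^0$. Apart from this cap, Theorem 4.1 is minimax optimal. By (b), the coefficients $\theta$ and $1/\theta$ in Theorem 4.2 have the smallest possible product, up to a constant.

### 5.2 A Single Problem

Fix a problem with convex $L$-smooth losses that satisfies Assumptions 4.1 and 4.3. Write $g=\nabla f_\xi(x^*)$. Following the approach of [13], we perturb the law of the data. For $t$ in the range of $\Gamma$, define

$$dP_t=w_t\,dP,\qquad w_t=\frac{1+\tanh\langle t,g\rangle}{\mathbb E[1+\tanh\langle t,g\rangle]}.$$

Let $f^{(t)}$ be the objective under $P_t$. The local risk of an estimator is

$$\mathcal R_k(r)=\sup_{\|t\|\le r/\sqrt k}\sqrt k\ \mathbb E_{P_t}\|\nabla f^{(t)}(\hat x_k)\| .$$

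**Theorem 5.2.** *Let $Z\sim\mathcal N(0,\Gamma)$. Every sequence of estimators satisfies*

$$\sup_{r>0}\ \liminf_{k\to\infty}\mathcal R_k(r)\ge\mathbb E\|Z\| .$$

*The iterates of Algorithm 2 satisfy $\mathcal R_k(r)\to\mathbb E\|Z\|$ for every $r$.*

*Proof.* If $\Gamma=0$, the claims follow from Theorem 4.2. Assume $\Gamma\ne0$. Dominated convergence gives, in $L^2(P)$,

$$w_t=1+\langle t,g\rangle+o(\|t\|),\qquad\sqrt{w_t}=1+\tfrac12\langle t,g\rangle+o(\|t\|).$$

So the family is differentiable in quadratic mean at $0$, with score $g$. Its Fisher information is $\Gamma$, which is invertible on the parameter space.

*Comparison of the gradients.* We have

$$\nabla f^{(t)}(x)=\nabla f(x)+\mathbb E[(w_t-1)g]+\mathbb E\big[(w_t-1)(\nabla f_\xi(x)-g)\big].$$

The second term is $\Gamma t+o(\|t\|)$. On the ball $\mathcal B=\{\|x-x^*\|\le\rho\}$, inequality (3) bounds the third term by $O(\|t\|)\sqrt{L\rho\|\nabla f(x)\|}$. Young's inequality then gives, uniformly on $\mathcal B$,

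$$\|\nabla f^{(t)}(x)-\nabla f(x)-\Gamma t\|\le\|t\|^{1/2}\|\nabla f(x)+\Gamma t\|+o(\|t\|). \tag{15}$$

By (4) and (15), for small $t$ the outward radial derivative of $f^{(t)}$ is at least $a/2$ on the boundary of $\mathcal B$. By convexity,

$$\|\nabla f^{(t)}(x)\|\ge a/2\qquad\forall x\notin\mathcal B, \tag{16}$$

and $f^{(t)}$ has a minimizer in $\mathcal B$.

*Lower bound.* Fix $r,b>0$. By (15) and (16), uniformly over $x\in\mathbb R^d$ and $\|t\|\le r/\sqrt k$,

$$\sqrt k\|\nabla f^{(t)}(x)\|\ge\min\big\{\sqrt k\|\nabla f(x)+\Gamma t\|,\ b\big\}-o(1).$$

Regard $-\nabla f(\hat x_k)$ as an estimator of the parameter $\Gamma t$, whose efficient covariance is $\Gamma\Gamma^{-1}\Gamma=\Gamma$. We use the Hájek–Le Cam theorem [22, Theorem 8.11]. In a family that is differentiable in quadratic mean with invertible information, it bounds the local asymptotic minimax risk, for any bowl-shaped loss, from below by the expected loss of a centered Gaussian with the efficient covariance. With the loss $\min\{\|\cdot\|,b\}$, it gives

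$$\sup_{r>0}\ \liminf_{k\to\infty}\mathcal R_k(r)\ge\mathbb E\min\{\|Z\|,b\}.$$

Let $b\to\infty$.

*Upper bound.* By compactness, it suffices to consider sequences with $\sqrt k\,t_k\to h$. The laws of $k$ samples under $P_{t_k}$ are contiguous to those under $P$. Le Cam's third lemma [22, Example 6.7] gives $k^{-1/2}\sum_{j\le k}g^j\Rightarrow\mathcal N(\Gamma h,\Gamma)$ under $P_{t_k}$.

By contiguity, the remainder in Theorem 4.3 is still $o(k^{-1/2})$ in probability, and $x^k\in\mathcal B$ with probability tending to one. Hence (15) gives

$$\sqrt k\,\nabla f^{(t_k)}(x^k)\Rightarrow\mathcal N(0,\Gamma).$$

The perturbed problems have the same $L$, initial distance at most $D+\rho$, and variance at most $2(\sigma^2+L^2\rho^2)\sup w_t$ at a solution. Theorem 4.2 therefore bounds the second moments uniformly, so the expected norms converge. □

## 6 Examples

In each example Algorithm 2 is run with an arbitrary $\theta>0$, and $Z\sim\mathcal N(0,\Gamma)$.

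1. **Logistic Regression.** Let $\xi=(\omega,b)$ and $f_\xi(x)=\log(1+\exp(-b\,\omega^Tx))$, with $b=\pm1$ and bounded features $\omega$ that span $\mathbb R^d$. If a minimizer exists, the Hessian $H$ there is invertible, and $\sqrt k(x^k-x^*)\Rightarrow H^{-1}Z$. The bound of Theorem 4.2 does not involve the eigenvalues of $H$.

2. **Cubic Regularization.** Let $f_\xi(x)=\langle\xi,x\rangle+\chi(\|x\|)$, where $\chi'(r)=\min\{r^2,r\}$ and $\xi$ is centered with finite variance. Near its minimizer $0$, the objective is $\|x\|^3/3$ up to a constant, so its Hessian there is zero. Corollary 4.1 gives $k^{1/4}x^k\Rightarrow Z/\sqrt{\|Z\|}$.

3. **No Hessian.** Let $d=1$ and $f_\xi(x)=\frac12x^2+\frac12\max\{x,0\}^2+\xi x$, with $\xi$ centered and of finite variance. The objective has no second derivative at its minimizer. Corollary 4.1 gives $\sqrt k\,x^k\Rightarrow\min\{Z,Z/2\}$.

## 7 Conclusion

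Two gradients of each sample, taken at consecutive iterates, are enough for an optimal stochastic method on smooth convex losses. Without tuning, the last iterate has the optimal noise term and the least possible cost for unknown constants. When the set of solutions is bounded, it also attains the exact local minimax constant for the gradient norm.

The results are theoretical, and we have not optimized the constant in Theorem 4.2 or the exponent $11/20$. They do not cover constraints or nonconvex objectives, and they do not claim worst-case optimal function values on general convex problems.

## Reference

[1] Z. Allen-Zhu. "How to make the gradients small stochastically: even faster convex and nonconvex SGD". In: NeurIPS (2018).

[2] J.-F. Aujol, J. Bigot, and C. Castera. "Stochastic adaptive gradient descent without descent". 2025. arXiv: 2509.14969.

[3] F. Bach. "Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression". In: JMLR 15 (2014).

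[4] M. Beiglböck and P. Siorpaes. "Pathwise versions of the Burkholder–Davis–Gundy inequality". In: Bernoulli 21 (2015).

[5] D. L. Burkholder, B. J. Davis, and R. F. Gundy. "Integral inequalities for convex functions of operators on martingales". In: Proc. Sixth Berkeley Symposium, vol. 2 (1972).

[6] X. Cai, C. Song, C. Guzmán, and J. Diakonikolas. "Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions". In: NeurIPS (2022).

[7] Y. Carmon and O. Hinder. "The price of adaptivity in stochastic convex optimization". In: COLT (2024).

[8] L. Chen and L. Luo. "Near-optimal algorithms for making the gradient small in stochastic minimax optimization". In: JMLR 25 (2024).

[9] Nguyen Phung Hai Chung, Hoang Van Chung, and Pham Thi Hoai. "Novel stepsize for some accelerated and stochastic optimization methods". Preprint.

[10] A. Cutkosky and F. Orabona. "Momentum-based variance reduction in non-convex SGD". In: NeurIPS (2019).

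[11] T. Dahan and K. Y. Levy. "Do stochastic, feel noiseless: stable stochastic optimization via a double momentum mechanism". In: ICLR (2025).

[12] J. Diakonikolas. "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities". In: COLT (2020).

[13] J. C. Duchi and F. Ruan. "Asymptotic optimality in stochastic optimization". In: Annals of Statistics 49 (2021).

[14] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. "The complexity of making the gradient small in stochastic convex optimization". In: COLT (2019).

[15] B. Halpern. "Fixed points of nonexpanding maps". In: Bull. Amer. Math. Soc. 73 (1967).

[16] Y. Ji and G. Lan. "Stochastic auto-conditioned fast gradient methods with optimal rates". 2026. arXiv: 2604.06525.

[17] K. Y. Levy, A. Yurtsever, and V. Cevher. "Online adaptive methods, universality and acceleration". In: NeurIPS (2018).

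[18] C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. "ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm". In: COLT (2022).

[19] Y. Malitsky and K. Mishchenko. "Adaptive gradient descent without descent". In: ICML (2020).

[20] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] B. T. Polyak and A. B. Juditsky. "Acceleration of stochastic approximation by averaging". In: SIAM J. Control Optim. 30 (1992).

[22] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[23] Q. Zhang, H. Tran, and A. Cutkosky. "Differentially private online-to-batch for smooth losses". In: NeurIPS (2022).

[24] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. "Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis". 2026. arXiv: 2604.16888.

[25] Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. "Local minimax complexity of stochastic convex optimization". In: NeurIPS (2016).
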